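\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm\theta}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}
\title{AirFL-Age: The Mean Channel Age Sets the Cost of Deep Fading in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (AirFL) with truncated channel inversion loses the entries that meet a deep fade. The AirFL-Mem scheme of Wen, Xing and Simeone recovers them from a long-term memory. Its $\mathcal O(1/\sqrt T)$ guarantee needs i.i.d.\ fading, bounded gradients and bounded heterogeneity, and its leading coefficient grows as the channel worsens. We propose AirFL-Age, which needs none of these three assumptions. For smooth non-convex losses and \emph{every} fading realization, it meets an average power constraint and reaches an expected squared gradient norm of order $1/\sqrt{KQT}+(\tau+\nu)/T$. Here $K$ devices each compute $Q$ stochastic gradients in each of $T$ rounds, $\tau$ is the mean time since a subcarrier was last usable, and $\nu$ is the inverse signal-to-noise ratio (SNR) times a logarithm, for models with at least $K$ parameters. The first term is the optimal rate with ideal communication. The server uses no channel state information, and the fading statistics are unknown to all parties. A converse for all protocols shows that the first term and the term $\tau/T$ cannot be improved in the worst case.
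\end{abstract}

\section{Introduction}
In over-the-air federated learning (AirFL), devices transmit simultaneously and the wireless channel adds their updates. The usual way to align the signals is truncated channel inversion, under which a device stays silent on its weak subcarriers \cite{zhu,amiri}. Wen, Xing and Simeone \cite{wen} proposed AirFL-Mem, which stores the unsent entries in a long-term memory, as in sparsified stochastic gradient descent (SGD) \cite{stich}. Their main theorem gives an $\mathcal O(1/\sqrt T)$ rate after $T$ rounds for non-convex losses.

That theorem leaves two questions open. First, it assumes that the fading is independent across rounds and subcarriers, whereas a real fade may be long and may affect many links at once. Which property of the fading governs convergence in general? Second, the coefficient of $1/\sqrt T$ depends on the SNR, on the truncation probability and on a uniform gradient bound, and its SGD part does not decrease with the number of devices. Can the leading term be that of ideal communication?

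Later work has relaxed the model in other ways. FedOAG \cite{oag} attains $\mathcal O(1/\sqrt T)$ with unknown, time-varying channel statistics. It assumes links that are independent across devices and rounds, activation probabilities bounded away from zero, and bounded gradients and heterogeneity. Reference \cite{ncair} treats non-coherent transmission under bounded heterogeneity. The age of information \cite{kaul} has been used in AirFL as a scheduling criterion \cite{elshazly}. For noiseless digital links, arbitrary participation is handled by MIFA \cite{mifa} and FedSUM \cite{fedsum}, whose non-convex guarantees involve the longest absence of any device. Rates in terms of an average delay are known for asynchronous SGD on a common loss \cite{cohen}.

In this paper we answer both questions. We make the following contributions.
\begin{itemize}
\item We introduce AirFL-Age and bound its error on every fading realization, with no uniform bound on gradients or heterogeneity. The leading term does not involve the channel. Fading and receiver noise enter additively at order $1/T$, up to a logarithm, and fading enters only through the mean age.
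\item We prove that the leading term and the dependence on the mean age are minimax optimal. As a consequence, we find the exact tail exponent of the fade duration at which the $1/\sqrt T$ rate is lost.
\item We reduce the choice of all truncation thresholds under Rayleigh fading to one scalar equation.
\end{itemize}

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:scheme} presents the scheme. The bounds are in Sec.~\ref{sec:conv}, the threshold design is in Sec.~\ref{sec:thr}, and Sec.~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{System Model and Preliminaries}\label{sec:model}
We use the system of \cite{wen}, with a server and $K$ devices, but we impose no statistical model on the fading.

\subsection{Learning Protocol}
The goal is to find an approximate stationary point of
\begin{equation}
f(\bt)=\frac1K\sum_{k=1}^K f_k(\bt),\qquad \bt\in\mathbb R^d,
\end{equation}
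starting from a common point $\bt_0$. In each round $t=1,\dots,T$, device $k$ evaluates at most $Q$ stochastic gradients $\hat\nabla f_k$ and then uses the uplink. The server answers on an error-free downlink. After round $T$ it returns a point $\hat\bt$, whose error is $\E\|\nabla f(\hat\bt)\|^2$. The criterion of \cite{wen} is this error for a uniformly drawn iterate.

\subsection{Communication Model}
A round offers $d$ complex channel uses, which we call subcarriers. When device $k$ sends $\bm x_k^{(t)}\in\mathbb C^d$, the server observes
\begin{equation}
y_j^{(t)}=\sum_{k=1}^K\sqrt{\kappa_k}\,h_{k,j}^{(t)}x_{k,j}^{(t)}+n_j^{(t)},\qquad j=1,\dots,d.
\end{equation}
Here $\kappa_k>0$ is the path gain, and the noise samples are i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. The fading coefficients $h_{k,j}^{(t)}$ form an \emph{arbitrary fixed array}. Random fading that is independent of all other randomness is covered by conditioning. Device $k$ knows only its own current and past coefficients, and the server knows none. The power constraint is
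\begin{equation}\label{eq:power}
\frac1{dT}\sum_{t=1}^T\E\|\bm x_k^{(t)}\|^2\le P_k,\qquad k=1,\dots,K.
\end{equation}
We require it on every fading realization. The constraint in \cite{wen} is instead imposed in each round, on average over the fading. Corollary~\ref{cor:laws} covers that version too.

Given thresholds $\epsilon_k>0$, let $q_{k,j}^{(t)}=1$ if $|h_{k,j}^{(t)}|^2\ge\epsilon_k$, and $q_{k,j}^{(t)}=0$ otherwise. We call the subcarrier \emph{usable} in the first case and \emph{masked} in the second. Its \emph{age} $A_{k,j}^{(t)}$ is one plus the number of consecutive masked rounds ending at $t$:
\begin{equation}\label{eq:age}
A_{k,j}^{(t)}=1+\#\{s\in\{1,\dots,t\}: q_{k,j}^{(s)}=\dots=q_{k,j}^{(t)}=0\}.
\end{equation}
The channel enters our bound through the mean age $\tau$ and the noise factor $\nu$, defined by
\begin{equation}
\tau=\frac1{KdT}\sum_{k,j,t}A_{k,j}^{(t)},\qquad
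\nu=\Big(1+\frac Kd\Big)\frac{\ln(2dT)}{\gamma},\qquad
\gamma=\min_k\frac{P_k\kappa_k\epsilon_k}{\sigma^2}.
\end{equation}

\section{AirFL with Age-Controlled Memory (AirFL-Age)}\label{sec:scheme}
This section explains what limits AirFL-Mem and then describes the new scheme.

\subsection{Motivation}
AirFL-Mem adds a whole model update to the memory in each round. With heterogeneous data, these updates stay large even at a stationary point of $f$, so the memory grows throughout a fade. We instead add \emph{increments} of the local gradient and let the server accumulate what it receives. This idea comes from DIANA, EF21 and MIFA \cite{diana,ef21,mifa}. Over the air it raises three difficulties.

First, the server would accumulate the receiver noise as well. We therefore keep all increments on a lattice by stochastic rounding \cite{qsgd}, and the server rounds the noise away. Decoding a sum of lattice points is the principle of compute-and-forward \cite{nazer}, which has been applied to AirFL in \cite{azimi,egger}.

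Second, one dead subcarrier would block one entry forever. A fresh cyclic shift of the entries in each round prevents this.

Third, the server must pause when its estimate is too stale, as in stale synchronous training \cite{ssp}. Here, however, it cannot see which devices transmit. Each device therefore keeps an integer \emph{debt}, which rises with each new gradient and is repaid as usable subcarriers go by. Repayments are summed over the air on the quadrature component, which the real-valued updates of \cite{wen} leave idle. The server moves only when the \emph{average} debt is at most two.

\subsection{AirFL-Age}
The scheme has a batch length $M$, a lattice spacing $\delta$, a receive level $\rho$, a step size $\eta$ and a safeguard level $H$. It runs in stages $i=0,1,\dots$. During the first $M$ rounds of stage $i$, device $k$ averages $MQ$ stochastic gradients at $\bt_i$. It rounds each entry of the average at random, without bias, to one of the two nearest multiples of $\delta$. Call the result $\bm g_{k,i}$, and set $\bm g_{k,-1}=\bm 0$. In the last of these rounds, denoted $t_i$, the device \emph{loads} its memory and debt:
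\begin{equation}\label{eq:load}
\bm m_k\leftarrow\bm m_k+\bm g_{k,i}-\bm g_{k,i-1},\qquad b_k\leftarrow b_k+1.
\end{equation}

Transmission takes place in every round. Define
\begin{equation}
\phi_k^{(t)}=\frac1d\sum_{j=1}^d q_{k,j}^{(t)},\qquad \Lambda_k(s,t)=\sum_{u=s}^t\phi_k^{(u)}.
\end{equation}
Round $t$ is a \emph{tick} of device $k$ if $\lfloor\Lambda_k(1,t)/2\rfloor>\lfloor\Lambda_k(1,t-1)/2\rfloor$. The repayment is $a_k^{(t)}=\lceil b_k/2\rceil$ at a tick and $a_k^{(t)}=0$ otherwise. At a tick some subcarrier is usable. We put $a_{k,j}^{(t)}=a_k^{(t)}$ on the first such subcarrier, and $a_{k,j}^{(t)}=0$ in all other cases.

Let $\pi_1,\dots,\pi_T$ be independent uniform shifts modulo $d$, announced by the server. Subcarrier indices are read modulo $d$. Device $k$ sends zero on its masked subcarriers. On a usable subcarrier $j$ it sends
\begin{equation}\label{eq:tx}
x_{k,j}^{(t)}=\frac{\sqrt\rho}{\sqrt{\kappa_k}\,h_{k,j}^{(t)}}\Big(\frac{m_{k,j-\pi_t}}{\delta}+\sqrt{-1}\,a_{k,j}^{(t)}\Big).
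\end{equation}
It then sets the transmitted entries of $\bm m_k$ to zero, as in AirFL-Mem, and subtracts $a_k^{(t)}$ from $b_k$. With $[\cdot]$ denoting the nearest integer, the server updates its estimates of the gradient and of the total debt:
\begin{equation}\label{eq:rx}
\hat g_j\leftarrow\hat g_j+\frac\delta K\Big[\frac{\operatorname{Re}y^{(t)}_{j+\pi_t}}{\sqrt\rho}\Big],\qquad
\hat b\leftarrow\hat b+K\,\mathbf 1\{t=t_i\}-\sum_{j=1}^d\Big[\frac{\operatorname{Im}y_j^{(t)}}{\sqrt\rho}\Big].
\end{equation}
Algorithm~\ref{alg} gives the whole procedure. Its flag serves only to limit the effect of rare rounding failures.

\begin{algorithm}[t]
\caption{AirFL-Age}\label{alg}
If $M>T/4$, return $\bt_0$ without transmitting\;
Set all $\bm m_k$, all $b_k$, $\hat{\bm g}$ and $\hat b$ to zero; set $i=0$ and $t_0=M$; the flag is down\;
\For{$t=1,\dots,T$}{
 \ForEach{device $k$}{
  If $t\le t_i$, evaluate $Q$ stochastic gradients at $\bt_i$\;
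  If $t=t_i$, form $\bm g_{k,i}$ and apply \eqref{eq:load}\;
  Send \eqref{eq:tx}, clear the transmitted entries of $\bm m_k$, and set $b_k\leftarrow b_k-a_k^{(t)}$\;
 }
 The server applies \eqref{eq:rx}\;
 \If{$t\ge\max\{t_i,T/2\}$ and $\hat b\le2K$}{
  Set $s_i=t$ and $\hat{\bm g}_i=\hat{\bm g}$; if $\|\hat{\bm g}_i\|^2>HT$, raise the flag permanently\;
  Broadcast $\bt_{i+1}=\bt_i-\eta\hat{\bm g}_i$ if the flag is down, and $\bt_{i+1}=\bt_i$ otherwise\;
  Set $t_{i+1}=t+M$ and $i\leftarrow i+1$\;
 }
}
Set $N=i$. If $N=0$ or the flag is up, return $\bt_0$; otherwise return one of $\bt_0,\dots,\bt_{N-1}$ uniformly at random\;
\end{algorithm}

\section{Convergence Analysis of AirFL-Age}\label{sec:conv}
We now bound the error of AirFL-Age, compare it with earlier bounds, and give a converse.

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{as:1}
Each $f_k$ has an $L$-Lipschitz gradient.
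\end{assumption}
\begin{assumption}[Bounded variance]\label{as:2}
Each stochastic gradient uses a fresh independent sample, is unbiased, and satisfies $\E\|\hat\nabla f_k(\bt)-\nabla f_k(\bt)\|^2\le\sigma_l^2$.
\end{assumption}
\begin{assumption}[Initialization]\label{as:3}
We have $f(\bt_0)-\inf f\le\Delta$ with $\Delta>0$, and $\max_k\|\nabla f_k(\bt_0)\|\le G$.
\end{assumption}

The constant $G$ refers to the single point $\bt_0$. Elsewhere, the local gradients and their differences across devices may be unbounded.

\subsection{Convergence Bound}
We choose $H=L\Delta+G^2$, $\eta=1/(30L)$, $\rho=20\sigma^2\ln(2dT)$, and
\begin{equation}\label{eq:par}
M_0=\lceil3000\nu\rceil,\qquad
M=\max\Big\{M_0,\Big\lceil\sigma_l\sqrt{\tfrac{T}{KQL\Delta}}\Big\rceil\Big\},\qquad
d\delta^2=\frac{\sigma_l^2}{MQ}+\frac{KHM_0}{T}.
\end{equation}
None of these parameters depends on the fading. We have not optimized the numerical constants.

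\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumptions \ref{as:1}--\ref{as:3} and for every fading realization, AirFL-Age satisfies \eqref{eq:power} and
\begin{equation}\label{eq:main}
\E\|\nabla f(\hat\bt)\|^2\le C\bigg(
\underbrace{\sigma_l\sqrt{\frac{L\Delta}{KQT}}}_{\text{ideal communication}}
+\underbrace{\frac{(L\Delta+G^2)\,\tau}{T}}_{\text{deep fading}}
+\underbrace{\frac{(L\Delta+G^2)\,\nu}{T}}_{\text{receiver noise}}\bigg).
\end{equation}
The expectation is over the samples, the receiver noise and the random choices of the algorithm.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}. The debt rule bounds only the average staleness at each update. The Hardy--Littlewood maximal inequalities turn this into bounds on the squared gradient error, the number of updates and the energy of each device.
\end{IEEEproof}

The bound is linear in $\tau$. For random fading it therefore holds on average with $\E\tau$ in place of $\tau$, whatever the dependence between devices and subcarriers.

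\begin{corollary}\label{cor:laws}
For random fading the following statements hold.
\begin{enumerate}
\item If the masks of each pair $(k,j)$ are independent over rounds and equal one with probability at least $\lambda_k>0$, then $\E\tau\le\frac1K\sum_k1/\lambda_k$.
\item If they form a stationary two-state Markov chain that is usable with probability $\lambda_k$ and has mean fade duration $D_k$, then $\E\tau\le1+\frac1K\sum_k(1-\lambda_k)D_k$.
\item If, uniformly in $(k,j)$, any $m$ given consecutive rounds are all masked with probability $\mathcal O(m^{-p})$, where $0<p<1$, then the error is $\mathcal O(T^{-1/2}+T^{-p})$.
\item If the fading is stationary and ergodic with $\E\phi_k^{(1)}>0$ for all $k$, then almost surely, for all large $T$, \eqref{eq:main} holds with $\tau$ replaced by a constant that depends only on the law of the masks.
\item If the fading is stationary and $T\ge2$, a variant with a random starting round satisfies the per-round constraint $\E\|\bm x_k^{(t)}\|^2\le dP_k$ of \cite{wen}. It obeys the averaged form of \eqref{eq:main} with horizon $\lfloor T/2\rfloor$.
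\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

Parts 1 and 5 cover the setting of \cite[Theorem 4.1]{wen}. For comparison, take $\lambda_k=\lambda$, and let $B^2$ be the uniform bound on the second moment of the stochastic gradients assumed there. For every admissible learning rate, the bound of \cite{wen} is at least a constant times
\begin{equation}\label{eq:old}
\sigma_l\sqrt{\frac{L\Delta}{T}}+\Big(\frac{L\Delta B\sqrt{1-\lambda^2}}{\lambda T}\Big)^{2/3}+\frac BK\sqrt{\frac{L\Delta}{\gamma\lambda T}}.
\end{equation}
This follows by balancing its initialization term against its SGD, contraction and noise terms in turn. In \eqref{eq:main} we may take $G=B$. The SGD term then gains the factor $\sqrt{KQ}$. The fading term falls from $T^{-2/3}$ to $T^{-1}$, and the noise term falls from $T^{-1/2}$ to $T^{-1}\ln T$. With exact gradients, the whole rate improves from $T^{-1/2}$ to $T^{-1}\ln T$. Our noise term has no factor $1/K$, so \eqref{eq:old} can still be smaller for short horizons or very low SNR.

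Theorem~\ref{thm:main} also improves on the delay dependence known for noiseless links. In our notation, FedSUM \cite{fedsum} attains
\[
\mathcal O\bigg(\sigma_l\sqrt{\frac{(1+\tau_{\rm avg})L\Delta}{KQT}}+\frac{(L\Delta+F_0)\,\tau_{\max}}{T}\bigg).
\]
Here $F_0\le G^2$ is the mean squared initial gradient, and $\tau_{\rm avg}$ and $\tau_{\max}$ are the time average and the maximum of the \emph{largest} delay among the devices. Thus $\tau\le1+\tau_{\rm avg}\le1+\tau_{\max}$, and the gap can be large. A single outage of $\sqrt T$ rounds gives $\tau=\mathcal O(1)$ and $\tau_{\max}=\sqrt T$. The leading terms are not directly comparable, since absent devices do not compute in \cite{fedsum}, while faded devices do compute here and in \cite{wen}.

\subsection{Converse Bound}
A \emph{protocol} may query the stochastic gradients at any points, $Q$ times per device and round. It may use any encoders, any decoder and any downlink messages. We also grant it shared randomness, unlimited power and advance knowledge of the fading.

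\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $G^2\ge2L\Delta$ and $R\in\{0,\dots,T\}$, and let $d$ be large enough. There is a distribution over problems satisfying Assumptions \ref{as:1}--\ref{as:3} such that, whenever the fading coefficients vanish outside a set of $R$ rounds, every protocol has
\begin{equation}\label{eq:lower}
\E\|\nabla f(\hat\bt)\|^2\ge c\min\Big\{L\Delta,\ \sigma_l\sqrt{\frac{L\Delta}{KQT}}+\frac{L\Delta}{R+1}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}. The statistical term is due to \cite{arjevani}. The other term uses a chain function in the spirit of \cite{carmon}, split between two groups of devices as in \cite{shamir,huang}. We give a direct argument that needs no linear-span or zero-respecting restriction.
\end{IEEEproof}

Fix an integer $1\le\tau_0\le T$. Suppose that all subcarriers are usable at the multiples of $\tau_0$ and that the channel vanishes in the other rounds. Then $\tau\le\tau_0$ and $R+1\le2T/\tau_0$. Hence, for $G^2=2L\Delta$, large $d$ and $\nu=\mathcal O(\tau_0)$, the minimax error over fading realizations of mean age at most $\tau_0$ is
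\begin{equation}
\Theta\Big(\min\Big\{L\Delta,\ \sigma_l\sqrt{\frac{L\Delta}{KQT}}+\frac{L\Delta\,\tau_0}{T}\Big\}\Big).
\end{equation}
The first branch is attained by returning $\bt_0$. This is a worst-case statement, and particular fading laws may permit a smaller $1/T$ term.

Part 3 of Corollary~\ref{cor:laws} is also sharp. Let all subcarriers be usable at the points of a stationary renewal process, and let the channel vanish otherwise. Let the gaps exceed $m$ with probability $(m+1)^{-1-p}$. A given window of $m$ rounds contains no point with probability proportional to $\sum_{l\ge m}(l+1)^{-1-p}=\Theta(m^{-p})$. Theorem~\ref{thm:lower} with $R=0$ then forces an error $\Omega(T^{-p})$. So the rate $1/\sqrt T$ can be guaranteed under the hypothesis of part 3 if and only if $p\ge1/2$.

\section{Truncation-Threshold Design}\label{sec:thr}
Raising the thresholds lowers $\nu$ and raises $\tau$. For i.i.d.\ Rayleigh fading with unit variance, $\lambda_k=e^{-\epsilon_k}$. Put $\gamma_k=P_k\kappa_k/\sigma^2$ and $c_0=(1+K/d)\ln(2dT)$. Following the approach of \cite{wen}, we select the thresholds that minimize the convergence bound. By part 1 of Corollary~\ref{cor:laws}, this is the problem
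\begin{equation}\label{eq:thr}
\min_{\epsilon_1,\dots,\epsilon_K>0}\ \frac1K\sum_{k=1}^Ke^{\epsilon_k}+\frac{c_0}{\min_k\gamma_k\epsilon_k}.
\end{equation}
\begin{proposition}\label{prop:thr}
The solution of \eqref{eq:thr} is $\epsilon_k=z/\gamma_k$, where $z$ is the unique positive root of $z^2\sum_k\gamma_k^{-1}e^{z/\gamma_k}=Kc_0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:thr}.
\end{IEEEproof}

These thresholds involve no constant of the loss functions, whereas the design in \cite{wen} needs $L$ and $B$.

\section{Conclusions}\label{sec:concl}
We have shown that a long-term memory of lattice-valued gradient increments, paced by a debt count sent over the air, removes the channel from the leading term of the AirFL error. The guarantee holds for every fading realization and without bounded gradients or heterogeneity. Deep fading costs the mean age divided by the horizon, which is optimal in the worst case. We have not shown that the noise term is optimal, and our results are theoretical only. The best dependence on the SNR, practical constants and imperfect transmitter channel knowledge are left for future work.

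\appendix
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Smoothness gives $\|\nabla f(\bt)\|^2\le2L(f(\bt)-\inf f)$. If $M>T/4$, the error is thus at most $2L\Delta\le8L\Delta M/T$, and \eqref{eq:main} follows from \eqref{eq:par} and $\tau\ge1$. Assume from now on that $M\le T/4$.

Write $\bm g_{k,i}=\nabla f_k(\bt_i)+\bm\xi_{k,i}$. Given the earlier stages, the errors $\bm\xi_{k,i}$ are centered and independent across $k$. Their second moments are at most $v=\sigma_l^2/(MQ)+d\delta^2/4$. By \eqref{eq:par},
\begin{equation}\label{eq:v}
\frac vK\le\frac54\Big(\sigma_l\sqrt{\frac{L\Delta}{KQT}}+\frac{HM_0}T\Big),\qquad \frac{vT}{M}\le\frac52KH.
\end{equation}
Each device loads at most $T/M$ times, and $N\le T/M$.

\emph{Removing the receiver noise.} Let $\mathcal G$ be the event that all $2dT$ real and imaginary parts of the noise are smaller than $\sqrt\rho/2$ in absolute value. Since $\operatorname{erfc}(u)\le e^{-u^2}$ for $u\ge0$,
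\begin{equation}\label{eq:good}
\Pr(\mathcal G^c)\le2dT\,e^{-\rho/(4\sigma^2)}\le T^{-4}.
\end{equation}
The \emph{clean run} is the run with zero receiver noise and with the same parameters, samples and random choices. The memories lie in $\delta\mathbb Z^d$ and the repayments are integers. Hence the actual and clean runs coincide on $\mathcal G$. After each round of the clean run,
\begin{equation}\label{eq:inv}
\hat b=\sum_kb_k,\qquad \hat{\bm g}=\frac1K\sum_k(\bm g_{k,i}-\bm m_k),
\end{equation}
where $i$ is the last loaded stage. The debts do not depend on the data or on the shifts. Therefore $N$, $t_i$ and $s_i$ are deterministic in the clean run. All quantities below refer to this run unless stated otherwise.

\emph{Maximal inequalities.} For a finite nonnegative sequence $(x_l)$, let $x_i^*=\max_{l\le i}(x_l+\dots+x_i)/(i-l+1)$. The one-sided Hardy--Littlewood maximal inequalities \cite{hl} are
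\begin{equation}\label{eq:hl}
\sum_i(x_i^*)^2\le4\sum_ix_i^2,\qquad \#\{i:x_i^*>u\}\le\frac1u\sum_ix_i\quad(u>0).
\end{equation}
The second follows by covering the set, from right to left, with disjoint intervals of mean above $u$. Nonnegative nondecreasing weights $(w_l)_{l\le i}$ are a nonnegative combination of indicators of intervals ending at $i$. Such weights therefore satisfy
\begin{equation}\label{eq:mono}
\sum_{l\le i}w_lx_l\le x_i^*\sum_{l\le i}w_l.
\end{equation}

\emph{Three lemmas.} For $s\le t$ define
\[
\beta_k(s,t)=2^{-\Lambda_k(s,t)/2},\qquad \bar\beta(s,t)=\frac1K\sum_k\beta_k(s,t),\qquad \alpha(t)=\sum_{s=1}^t\bar\beta(s,t).
\]
The weights $\beta_k(s,t)$ can only grow when the interval $[s,t]$ shrinks.

\begin{lemma}[Weights and age]\label{lem:age}
We have $\sum_{t=1}^T\alpha(t)\le6\tau T$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:age}.
\end{IEEEproof}

\begin{lemma}[Effect of the debt rule]\label{lem:debt}
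For $i<N$ we have $\sum_{l\le i}\bar\beta(t_l,s_i)\le6$. Moreover, for every $\mu>0$,
\begin{equation}\label{eq:count}
\#\{t\in[T/2,T]:\alpha(t)\le\mu\}\le(N+1)(M+\mu).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:debt}.
\end{IEEEproof}

Write $\rms{\cdot}=(\E\|\cdot\|^2)^{1/2}$. Set $x_0=G$ and $x_l=L\rms{\bt_l-\bt_{l-1}}$ for $1\le l\le N$. The memory recursion is linear in the loaded vectors. Hence the memory after round $t$ splits as $\bm m_k'(t)+\bm m_k''(t)$, where the two parts are driven by
\[
\bm u'_{k,l}=\nabla f_k(\bt_l)-\nabla f_k(\bt_{l-1}),\qquad \bm u''_{k,l}=\bm\xi_{k,l}-\bm\xi_{k,l-1}.
\]
The terms $\nabla f_k(\bt_{-1})$ and $\bm\xi_{k,-1}$ are read as zero. Note that $\rms{\bm u'_{k,l}}\le x_l$ and $\rms{\bm u''_{k,l}}\le2\sqrt v$. Let $\bm e_i=\hat{\bm g}_i-\nabla f(\bt_i)$.

\begin{lemma}[Memory and tracking error]\label{lem:track}
For $i<N$,
\[
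\rms{\bm m_k'(s_i)}\le\sum_{l\le i}\beta_k(t_l,s_i)x_l,\qquad
\rms{\bm m_k''(s_i)}\le2\sqrt v,\qquad
\rms{\bm e_i}\le\sum_{l\le i}\bar\beta(t_l,s_i)x_l+\sqrt{v/K}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

\emph{Descent.} Let $I_i$ indicate that the flag is down at the end of stage $i$, so that $\bt_{i+1}=\bt_i-\eta I_i\hat{\bm g}_i$. Smoothness gives
\begin{equation}\label{eq:desc}
f(\bt_{i+1})\le f(\bt_i)-\frac\eta2I_i\|\nabla f(\bt_i)\|^2-\frac\eta2(1-\eta L)I_i\|\hat{\bm g}_i\|^2+\frac\eta2\|\bm e_i\|^2.
\end{equation}
With all sums over $i<N$, put
\[
Z=\sum_i\E I_i\|\nabla f(\bt_i)\|^2,\qquad Y=\sum_i\E I_i\|\hat{\bm g}_i\|^2,\qquad W=\sum_i\bar\beta(t_0,s_i)^2.
\]
Then $\sum_{l=1}^Nx_l^2=Y/900$. In the bound on $\rms{\bm e_i}$, separate the term $l=0$. By \eqref{eq:mono} and Lemma~\ref{lem:debt}, the rest of the sum is at most six times the maximal function of $(0,x_1,\dots,x_N)$ at $i$. Squaring, summing and using \eqref{eq:hl}, we obtain
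\begin{equation}\label{eq:err}
\sum_i\E\|\bm e_i\|^2\le3G^2W+3\cdot36\cdot4\cdot\frac Y{900}+\frac{3Nv}K=3G^2W+0.48\,Y+\frac{3Nv}K.
\end{equation}
Now sum \eqref{eq:desc} and use $1-\eta L\ge0.96$. This gives
\begin{equation}\label{eq:U}
Z+0.48\,Y\le U,\qquad U=60L\Delta+3G^2W+\frac{3Nv}K.
\end{equation}
Lemma~\ref{lem:debt} and monotonicity give $\bar\beta(t_0,s_i)\le\min\{1,6/(i+1)\}$, so $W\le12$. Together with \eqref{eq:v}, this yields
\begin{equation}\label{eq:X}
U\le68H,\qquad X:=\sum_{l=0}^Nx_l^2\le G^2+\frac U{432}\le1.2H.
\end{equation}

\emph{The flag.} By \eqref{eq:desc},
\[
\|\nabla f(\bt_i)\|^2\le2L(f(\bt_i)-\inf f)\le2L\Delta+\eta L\sum_{l<i}\|\bm e_l\|^2.
\]
Hence every $\|\hat{\bm g}_i\|^2$ is at most $4L\Delta+2\sum_{l<N}\|\bm e_l\|^2$. By \eqref{eq:err} and \eqref{eq:U}, this bound has mean at most $4U\le272H$. Markov's inequality shows that the flag is raised with probability at most $272/T$. In that case the output is $\bt_0$, whose error is at most $G^2$.

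\emph{Conclusion.} In any run, clean or not, each step has length at most $\eta\sqrt{HT}$. The squared gradient norm at the output is therefore at most $(G+\sqrt{HT^3}/30)^2\le3HT^3$. By \eqref{eq:good}, the event $\mathcal G^c$ contributes at most $3H/T$ to the error.

Let $w=\bar\beta(M,\lceil T/2\rceil)$. Since $t_0=M$ and $s_i\ge\lceil T/2\rceil$, we have $W\le Nw$. For $N\ge1$, divide \eqref{eq:U} by $N$ and add the two contributions above. The actual run then satisfies
\begin{equation}\label{eq:general}
\E\|\nabla f(\hat\bt)\|^2\le\frac{120L\Delta}{N+1}+3G^2w+\frac{3v}K+\frac{275H}T.
\end{equation}
This also holds for $N=0$, because $\|\nabla f(\bt_0)\|^2\le2L\Delta$.

By Lemma~\ref{lem:age}, at most $T/4$ rounds have $\alpha(t)>24\tau$. At least $T/2$ rounds lie in $[T/2,T]$. Thus \eqref{eq:count} with $\mu=24\tau$ gives
\[
\frac1{N+1}\le\frac{4(M+24\tau)}T.
\]
The interval $[M,\lceil T/2\rceil]$ has at least $T^2/32$ subintervals, and each has $\bar\beta\ge w$. Lemma~\ref{lem:age} therefore gives $w\le192\tau/T$. Inserting these two bounds, \eqref{eq:par} and \eqref{eq:v} into \eqref{eq:general} proves \eqref{eq:main}. The power constraint is verified in Appendix~\ref{app:power}.

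\subsection{Proof of Lemma \ref{lem:age}}\label{app:age}
Fix $k$. Put $p_u=\Lambda_k(1,u)$ for $u=0,\dots,T$, and $\bar A_t=\frac1d\sum_jA_{k,j}^{(t)}$. By the union bound, the fraction of subcarriers masked throughout $[s,t]$ is at least $(1-\Lambda_k(s,t))_+$. So \eqref{eq:age} gives
\begin{equation}\label{eq:tri}
\sum_{u,u'=0}^T(1-|p_u-p_{u'}|)_+\le T+1+2\sum_{t=1}^T(\bar A_t-1)\le2\sum_{t=1}^T\bar A_t.
\end{equation}
Let $V$ be uniform on $[0,1)$, let $J_u=\lfloor p_u+V\rfloor$, and let $c_m=\#\{u:J_u=m\}$. Then
\[
\E|J_u-J_{u'}|=|p_u-p_{u'}|,\qquad \Pr(J_u=J_{u'})=(1-|p_u-p_{u'}|)_+.
\]
In particular, the left side of \eqref{eq:tri} equals $\E\sum_mc_m^2$. We now use Jensen's inequality, the bound $2c_mc_{m'}\le c_m^2+c_{m'}^2$, and $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$:
\[
2\sum_{s\le t}\beta_k(s,t)\le\sum_{u,u'}2^{-|p_u-p_{u'}|/2}\le\E\sum_{m,m'}c_mc_{m'}2^{-|m-m'|/2}\le6\,\E\sum_mc_m^2\le12\sum_t\bar A_t.
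\]
Averaging over $k$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:debt}}\label{app:debt}
Let $r_k(s,t)$ be the number of ticks of device $k$ in $[s,t]$. Since $\phi_k^{(u)}\le1$, it equals $\lfloor\Lambda_k(1,t)/2\rfloor-\lfloor\Lambda_k(1,s-1)/2\rfloor$. It therefore differs from $\Lambda_k(s,t)/2$ by less than one.

Put $\tilde b_k(t)=\sum_{l:t_l\le t}2^{-r_k(t_l,t)}$, and let $b_k(t)$ be the debt after round $t$. Both increase by one at a load. At a tick, $\tilde b_k$ is halved, while $b_k$ is halved and rounded down. By induction, $0\le\tilde b_k(t)-b_k(t)<1$. It follows that
\begin{equation}\label{eq:sand}
\frac{b_k(t)}2\le\sum_{l:t_l\le t}\beta_k(t_l,t)\le2\,(b_k(t)+1).
\end{equation}
At $t=s_i$ the debts sum to at most $2K$. Averaging the right inequality over $k$ gives the first claim.

For the second claim, take a round $t\in[T/2,T]$ with $\alpha(t)\le\mu$. If $\sum_kb_k(t)\le2K$, then either $t$ is one of the $s_i$, or $t_i-M<t<t_i$ for some $i\le N$. There are at most $(N+1)M$ such rounds.

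Suppose instead that $\sum_kb_k(t)>2K$. Let $\chi$ be the indicator sequence of the loading rounds, so that $\sum_s\chi_s\le N+1$. By \eqref{eq:sand} and \eqref{eq:mono},
\[
1<\sum_{s\le t}\bar\beta(s,t)\chi_s\le\alpha(t)\chi_t^*\le\mu\chi_t^*.
\]
By the second inequality in \eqref{eq:hl}, there are at most $\mu(N+1)$ such rounds. Adding the two counts gives \eqref{eq:count}.

\subsection{Proof of Lemma \ref{lem:track}}\label{app:track}
Fix $i<N$. For $l\le i$, let $\bm D_{k,l}$ be the diagonal projection onto the entries that device $k$ does not transmit in any round of $[t_l,s_i]$. Let $\bm D_{k,i+1}=\bm I$. Then
\[
\bm m_k'(s_i)=\sum_{l\le i}\bm D_{k,l}\bm u'_{k,l},\qquad \bm m_k''(s_i)=\sum_{l\le i}\bm D_{k,l}\bm u''_{k,l}.
\]
The matrix $\bm D_{k,l}$ is a function of the shifts in rounds $t_l,\dots,s_i$. These shifts are independent of $(\bm u'_{k,l},\bm\xi_{k,l})$. In round $u$, a given entry meets a usable subcarrier with probability $\phi_k^{(u)}$, independently over rounds. Hence
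\[
\E\bm D_{k,l}=\prod_{u=t_l}^{s_i}(1-\phi_k^{(u)})\,\bm I\preceq e^{-\Lambda_k(t_l,s_i)}\bm I\preceq\beta_k(t_l,s_i)^2\bm I.
\]
So $\rms{\bm D_{k,l}\bm u'_{k,l}}\le\beta_k(t_l,s_i)x_l$, and Minkowski's inequality gives the first bound.

Summation by parts gives
\[
\bm z_k:=\bm\xi_{k,i}-\bm m_k''(s_i)=\sum_{l\le i}\bm\Pi_{k,l}\bm\xi_{k,l},\qquad \bm\Pi_{k,l}=\bm D_{k,l+1}-\bm D_{k,l}.
\]
Each $\bm\Pi_{k,l}$ is a diagonal projection that is independent of $\bm\xi_{k,l}$. Its mean is $p_{k,l}\bm I$ for scalars with $\sum_lp_{k,l}\le1$. Given all the shifts and the earlier stages, the $\bm\xi_{k,l}$ are still centered and independent across $k$. So the terms with distinct pairs $(k,l)$ are uncorrelated, and
\[
\E\|\bm z_k\|^2=\sum_lp_{k,l}\E\|\bm\xi_{k,l}\|^2\le v,\qquad \E\Big\|\sum_k\bm z_k\Big\|^2\le Kv.
\]
The second bound follows from $\bm m_k''(s_i)=\bm\xi_{k,i}-\bm z_k$. The third follows from $\bm e_i=\frac1K\sum_k(\bm z_k-\bm m_k'(s_i))$, which holds by \eqref{eq:inv}.

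\subsection{Verification of the Power Constraint}\label{app:power}
Fix $k$, and let $S_k$ be the sum of the squares of all memory entries that the device transmits. By \eqref{eq:tx},
\begin{equation}\label{eq:energy}
\sum_t\|\bm x_k^{(t)}\|^2\le\frac{\rho}{\kappa_k\epsilon_k}\Big(\frac{S_k}{\delta^2}+\sum_t(a_k^{(t)})^2\Big).
\end{equation}

\emph{Clean run.} Consider either part $\bm m$ of the memory, with inputs $\bm u_l$. A transmission lowers $\|\bm m\|^2$ by exactly the sum of squares of the transmitted entries. Load $l$ raises it by at most $\|\bm u_l\|^2+2\|\bm u_l\|\,\|\bm m(s_{l-1})\|$, with $\bm m(s_{-1})=\bm 0$. The total transmitted sum of squares is at most the sum of these increases.

By Lemmas~\ref{lem:debt} and \ref{lem:track} and by \eqref{eq:mono}, $\rms{\bm m_k'(s_i)}\le6Kx_i^*$. By the Cauchy--Schwarz inequality and \eqref{eq:hl}, the expected total for $\bm m_k'$ is at most
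\[
X+12K\sum_{l=1}^Nx_lx_{l-1}^*\le25KX.
\]
For $\bm m_k''$, each load contributes at most $4v+8v$ in expectation. So \eqref{eq:v} and \eqref{eq:X} give
\[
\E S_k\le50KX+24vT/M\le120KH.
\]
The debt $b_k$ is at most $2K$ at the end of each stage, so it never exceeds $2K+1$. Each repayment is thus at most $K+1\le2K$. The repayments sum to at most $T/M$, and so $\sum_t(a_k^{(t)})^2\le2KT/M$.

\emph{The event $\mathcal G^c$.} Condition on any realization of the receiver noise. Because of the bound on the step length, each loaded vector has second moment at most $3(HT+2v)$. There are at most $T/M$ loads. Each entry of a load is transmitted at most once, as part of a sum of at most $T/M$ terms. The conditional mean of $S_k$ is therefore at most $3(T/M)^2(HT+2v)\le18KHT^3$. Also, $\sum_t(a_k^{(t)})^2\le T^2$. By \eqref{eq:good}, the event $\mathcal G^c$ adds at most $18KH$ and $1$ to the two expectations.

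Finally, \eqref{eq:par} gives $KH/\delta^2\le dT/M_0$. Taking expectations in \eqref{eq:energy} for the actual run, we get
\[
\sum_t\E\|\bm x_k^{(t)}\|^2\le\frac{20\sigma^2\ln(2dT)}{\kappa_k\epsilon_k}\cdot\frac{(138d+3K)T}{M_0}\le\frac{2760\,\nu}{M_0}\,dTP_k\le dTP_k.
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary \ref{cor:laws}}\label{app:cor}
By \eqref{eq:age}, $\E A_{k,j}^{(t)}$ is one plus the sum, over $1\le m\le t$, of the probability that the last $m$ rounds are masked. In parts 1, 2 and 3 this probability is at most $(1-\lambda_k)^m$, $(1-\lambda_k)(1-1/D_k)^{m-1}$ and $\mathcal O(m^{-p})$, respectively. Summing proves parts 1 and 2. It also gives $\E\tau=\mathcal O(T^{1-p})$, which proves part 3.

For part 4, extend the fading to a two-sided stationary process. Then $\alpha(t)\le\alpha_\infty(t):=\sum_{s=-\infty}^t\bar\beta(s,t)$. By the ergodic theorem, $\Lambda_k(s,t)$ grows linearly as $s\to-\infty$. So $\alpha_\infty$ is an almost surely finite, stationary and ergodic sequence. Choose $\mu\ge1$ with $\Pr(\alpha_\infty(1)\le\mu)\ge3/4$. Almost surely, for all large $T$, the left side of \eqref{eq:count} is at least $T/4$. In addition, $w\le\bar\beta(\lceil T/4\rceil,\lceil T/2\rceil)$ decays exponentially in $T$. The claim follows from \eqref{eq:general}.

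For part 5, let $T'=\lfloor T/2\rfloor$. Run the scheme with horizon $T'$ after a delay that is uniform on $\{0,\dots,T'-1\}$. By stationarity, the law of the run does not depend on the delay. The expected energy in any given round is then at most $1/T'$ times the expected total energy, which is at most $dT'P_k$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take $\bt_0=\bm 0$. It suffices to prove the two terms separately and to keep the harder distribution. Unused coordinates can be added to either construction.

\emph{Statistical term.} We use \cite[Theorem 3]{arjevani}, which provides absolute constants $c_1,c_2>0$ with the following property. For $\varepsilon\le c_1\sqrt{L\Delta}$ and large enough dimension, there is a distribution over $L$-smooth functions with initial gap at most $\Delta$, together with an unbiased oracle of variance at most $\sigma_l^2$, on which every randomized algorithm needs at least $c_2L\Delta\sigma_l^2/\varepsilon^4$ queries to reach $\E\|\nabla f\|\le\varepsilon$.

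Give this function to all devices. Assumption~\ref{as:3} holds because $G^2\ge2L\Delta$. A single algorithm can simulate any protocol, including its output, with $KQT+1$ queries. Take $\varepsilon^2$ to be a small multiple of $\min\{L\Delta,\sigma_l\sqrt{L\Delta/(KQT)}\}$. Jensen's inequality then gives this term.

\emph{Construction for the fading term.} Here the gradients are exact. Let $D=R+1$ and $m=2(KQTD+1)$, and write $\bm z=(\bm z_1,\dots,\bm z_D)\in(\mathbb R^m)^D$. Draw $\bm u_1,\dots,\bm u_D$ independently and uniformly from the standard basis of $\mathbb R^m$. Fix a smooth nonincreasing function $\psi$ that equals one on $[0,1/4]$ and zero on $[1/2,\infty)$. Put $\Psi_0=1$, $\Psi_i=\psi(\|\bm z_i-\bm u_i\|)$ and $\Phi(\bm a)=\sqrt{1+\|\bm a\|^2}$. Define the links and their sum by
\[
\ell_i(\bm z)=\Phi(\bm z_i-\Psi_{i-1}\bm u_i)-\Psi_{i-1},\qquad F=\sum_{i=1}^D\ell_i.
\]
Then $F\ge0$ and $F(\bm 0)\le D$. The first two derivatives of $\Phi$ and $\Psi_i$ have operator norms bounded by absolute constants. So each link is $L_0$-smooth for an absolute constant $L_0\ge1$. Links of equal parity involve disjoint blocks, so their sum is also $L_0$-smooth.

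Suppose that $\Psi_D<1$, and let $i$ be the first index with $\Psi_i<1$. Then $\Psi_{i-1}=1$ and $\|\bm z_i-\bm u_i\|>1/4$. Moreover,
\[
\nabla_{\bm z_i}F=\frac{\bm z_i-\bm u_i}{\Phi(\bm z_i-\bm u_i)}-\big(1+\langle\nabla\Phi(\bm z_{i+1}-\Psi_i\bm u_{i+1}),\bm u_{i+1}\rangle\big)\nabla\Psi_i,
\]
where the second term is absent if $i=D$. Since $\|\nabla\Phi\|\le1$ and $\psi'\le0$, that term, including its sign, is a nonnegative multiple of $\bm z_i-\bm u_i$. Hence
\begin{equation}\label{eq:big}
\Psi_D<1\quad\Longrightarrow\quad\|\nabla F(\bm z)\|^2\ge1/17.
\end{equation}

Assign the odd links to a group of $\lceil K/2\rceil$ devices and the even links to the others. Let $\omega^2=3L_0\Delta/(LD)$. A device in a group of size $K'$ has the loss
\[
f_k(\bt)=\frac K{K'}\cdot\frac\Delta D\sum_{i\text{ assigned to the group}}\ell_i(\bt/\omega).
\]
Since $K/K'\le3$, each $f_k$ is $L$-smooth. The average $f(\bt)=(\Delta/D)F(\bt/\omega)$ has initial gap at most $\Delta$. Only $\ell_1$ has a nonzero gradient at the origin, so $\|\nabla f_k(\bm 0)\|^2\le3L\Delta/(2L_0D)\le G^2$.

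\emph{Information argument.} Let phase $r\in\{0,\dots,R\}$ consist of the rounds that are preceded by exactly $r$ of the $R$ designated rounds. No information leaves a device during a phase, except in the designated round that ends it. Consider a modified experiment in which, during phase $r$, the oracle replaces $\ell_i$ by $\Phi(\bm z_i)$ for all $i\ge r+2$.

By induction, everything known at the start of phase $r$ in this experiment depends on the hidden vectors only through $\bm u_1,\dots,\bm u_r$. During the phase, the group that holds link $r+1$ may also learn $\bm u_{r+1}$, and its replaced links have $i\ge r+3$. The other group learns no further vector, and its replaced links have $i\ge r+2$. In both cases, each query is independent of $\bm u_{i-1}$ for every replaced link $i$ of the querying device.

The replacement changes the answer only if the query, divided by $\omega$, has $\|\bm z_{i-1}-\bm u_{i-1}\|\le1/2$. A point lies within $1/2$ of at most one basis vector, so this has probability at most $1/m$. The true and modified experiments therefore coincide except with probability at most $KQTD/m$.

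In the modified experiment, the server's output is independent of $\bm u_D=\bm u_{R+1}$. It thus has $\Psi_D=0$ except with probability at most $1/m$. By the choice of $m$, \eqref{eq:big} applies to $\hat\bt/\omega$ in the true experiment with probability at least $1/2$. We conclude that
\[
\E\|\nabla f(\hat\bt)\|^2\ge\frac1{34}\Big(\frac{\Delta}{D\omega}\Big)^2=\frac{L\Delta}{102L_0(R+1)}.
\]

\subsection{Proof of Proposition \ref{prop:thr}}\label{app:thr}
For a fixed value $z=\min_k\gamma_k\epsilon_k$, the first term of \eqref{eq:thr} is smallest when $\epsilon_k=z/\gamma_k$ for all $k$. The resulting function $\frac1K\sum_ke^{z/\gamma_k}+c_0/z$ is strictly convex and diverges at both ends of $(0,\infty)$. Setting its derivative to zero gives the stated equation.

\begin{thebibliography}{99}
\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
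\bibitem{amiri} M. M. Amiri and D. G\"und\"uz, ``Federated learning over wireless fading channels,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{wen} H. Wen, H. Xing, and O. Simeone, ``AirFL-Mem: Improving communication-learning trade-off by long-term memory,'' arXiv:2310.16606, 2023.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{NeurIPS}, 2018.
\bibitem{oag} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832, 2026.
\bibitem{ncair} H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{IEEE INFOCOM}, 2012.
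\bibitem{elshazly} A. M. Elshazly and A. Arafa, ``Age-aware edge-blind federated learning via over-the-air aggregation,'' arXiv:2602.02469, 2026.
\bibitem{mifa} X. Gu, K. Huang, J. Zhang, and L. Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' arXiv:2106.04159, 2021.
\bibitem{fedsum} R. You and S. Pu, ``FedSUM family: Efficient federated learning methods under arbitrary client participation,'' arXiv:2512.18275, 2025.
\bibitem{cohen} A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, ``Asynchronous stochastic optimization robust to arbitrary delays,'' in \emph{NeurIPS}, 2021.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{NeurIPS}, 2021.
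\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{NeurIPS}, 2017.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{azimi} S. M. Azimi-Abarghouyi and L. R. Varshney, ``Compute-update federated learning: A lattice coding approach over-the-air,'' arXiv:2409.06343, 2024.
\bibitem{egger} M. Egger, C. Hofmeister, C. Kaya, R. Bitar, and A. Wachter-Zeh, ``Scalable and reliable over-the-air federated edge learning,'' arXiv:2407.11807, 2024.
\bibitem{ssp} Q. Ho \emph{et al.}, ``More effective distributed ML via a stale synchronous parallel parameter server,'' in \emph{NeurIPS}, 2013.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023; arXiv:1912.02365.
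\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{shamir} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' arXiv:2206.03665, 2022.
\bibitem{hl} G. H. Hardy and J. E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \emph{Acta Math.}, vol.~54, pp.~81--116, 1930.
\end{thebibliography}
\end{document}
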